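\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\side}{side}

\title{\textbf{Exponential lower bounds for formulations of mixed-integer bilinear covering sets in fixed dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the convex hull of a mixed-integer bilinear covering set with a large but fixed number of constraints can require linear and semidefinite formulations of size exponential in the input length. More generally, for every bound $u \geq 1$ on the integer variables and every sufficiently large $p$, we construct such a set with at most $p$ bilinear terms and the following property. Every semidefinite formulation of size $s$, with $b$ binary and $q$ general integer variables, that gives the correct convex hull satisfies $2^b(s+q+2)^{q+1} \geq (u+1)^{cp}$, where $c>0$ is an absolute constant. In the worst case, therefore, complete enumeration is optimal up to a polynomial among convex formulations, and binary expansion uses nearly the fewest integer variables among formulations of polynomial size. We obtain a similar bound for the bilinear trim-loss model with a large fixed number of finals and patterns. The main step is a quantitative form of a theorem of Scheiderer: an $\eps$-accurate semidefinite description of the quartic moment body in 42 variables has size $\eps^{-\Omega(1)}$. No complexity assumption is used.
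\end{abstract}

\section{Introduction} \label{SecIntro}

We study the mixed-integer bilinear covering set with several constraints,
\[
S = \Big\{ (x,y) \in \Z_+^{n \times m} \times \R_+^n : \sum_{i=1}^n x_{ij} y_i \geq d_j \ \ \forall j, \quad x_{ij} \leq u_{ij} \ \ \forall i,j \Big\},
\]
where the demands $d_j>0$ and the bounds $u_{ij} \in \Z_+$ are given. We call $x_{ij}y_i$ a \emph{product} of $S$ if $u_{ij}>0$. The set comes from the trim-loss problem (Harjunkoski et al.\ \cite{HWPS}). There, $x_{ij}$ counts the finals of length $l_j$ in pattern $i$, and $y_i$ counts the rolls of length $L$ cut with that pattern. The feasible set is
\[
S^T = \Big\{ (x,y) \in \Z_+^{n \times m} \times \R_+^n : \sum_{i=1}^n x_{ij} y_i \geq d_j \ \ \forall j, \quad \sum_{j=1}^m l_j x_{ij} \leq L \ \ \forall i \Big\}.
\]

The case of one constraint is well understood. Tawarmalani et al.\ \cite{TRC} found its convex hull when there are no bounds. Rahman and Mahajan \cite{RM} found it with bounds, and gave an extended formulation of pseudopolynomial size. They left the knapsack constraints and the joint treatment of several covering constraints as future work. For one constraint, their description also leads to a formulation of polynomial size (Appendix~\ref{App}).

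For several constraints there are two general methods. Suppose $S$ has $p$ products, $m,n \leq p$, and all bounds are at most $u$. Enumerating the values of $x$ gives a linear formulation of $\conv(S)$ of size $O(p(u+1)^p)$. Expanding $x$ in binary (Gupte et al.\ \cite{GACD}) gives a formulation of polynomial size with $p\lceil \log_2(u+1) \rceil$ binary variables. One would like to do much better, perhaps by using semidefinite constraints or a few general integer variables, at least when $m$ and $n$ are fixed.

A small example shows what changes when constraints are taken together. For $y>0$, the two inequalities
\[
x^+ y \geq 1, \qquad x^- y + 2(1-y) \geq 1
\]
say that $2-x^- \leq 1/y \leq x^+$. So a pair of covering constraints encloses a reciprocal from both sides. Linear combinations of reciprocals approximate polynomials, and in this way nonnegative polynomials yield valid inequalities.

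In this article we show that neither method can be improved substantially. We allow one linear matrix inequality of order $s$, any number of equations and continuous variables, $b$ binary variables and $q$ general integer variables. Coefficients may be arbitrary real numbers. We ask only that the formulation have the correct convex hull in the $(x,y)$-space. For every $u \geq 1$ and every $p$ above an absolute constant, we construct a set $S$ with at most $p$ products and bounds at most $u$ such that all these formulations satisfy
\begin{equation}
2^b (s+q+2)^{q+1} \geq (u+1)^{cp}, \label{Main}
\end{equation}
with $c>0$ absolute (Theorem~\ref{ThMain}). Thus $\conv(S)$ needs semidefinite size $(u+1)^{\Omega(p)}$. A formulation of size polynomial in $\ell = p\log_2(u+1)$ needs $\Omega(\ell/\log \ell)$ integer variables, and $\Omega(\ell)$ if they are binary. These bounds hold in particular when $p$ is fixed and $u \to \infty$. For $S^T$, with a suitable fixed number of finals and patterns, we get (\ref{Main}) with $L^c$ on the right (Theorem~\ref{ThTrim}). Both results also hold for integer $y$.

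The constants are poor: the smallest of our sets has about $10^7$ constraints. Also, the results concern the whole convex hull, that is, all linear objectives at once. They do not restrict formulations built for one objective.

Strong lower bounds for explicit polytopes are known when the dimension grows (Fiorini et al.\ \cite{FMPTW}, Lee et al.\ \cite{LRS}). Exponential semidefinite bounds were recently obtained for matching (OpenAI \cite{OAI}) and for constraint satisfaction (Kothari and Lin \cite{KL}). In fixed dimension, counting arguments give bounds for generic or random polytopes (Fiorini et al.\ \cite{FRT}, Bri\"et et al.\ \cite{BDP}, Kwan et al.\ \cite{KSZ}). Counting cannot give (\ref{Main}), since for fixed $p$ our instances are described by $O(\log u)$ bits.

The work closest to our method is that of Scheiderer \cite{Sch}. He used nonnegative polynomials that are not sums of squares to show that certain moment bodies have no exact semidefinite description. This leaves room for $\eps$-approximations of size polynomial in $\log(1/\eps)$, like the polyhedral approximations of the disc by Ben-Tal and Nemirovski \cite{BN}. His obstruction needs a factorization that is smooth somewhere, whereas a polyhedron supplies a factorization only on a finite set. We produce the missing smoothness by a random projection, and show that $\eps$-approximations need size $\eps^{-\Omega(1)}$ (Corollary~\ref{CorMoment}).

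Lubin et al.\ \cite{LVZ} bound the number of integer variables needed to represent a nonconvex set itself. When only the convex hull must be correct, lower bounds are due to Hildebrand et al.\ \cite{HWZ} and Cevallos et al.\ \cite{CWZ}, and we borrow their use of the flatness theorem. The reduction in \cite{CWZ} multiplies the size by $(1+q/\eps)^{O(q)}$. This is too much in fixed dimension, where size $\eps^{-O(1)}$ always suffices. We combine flatness with a change of scale instead.

We use the following notation. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Constants with subscripts stay fixed. We write $\ip{A}{B} = \tr(AB)$ for symmetric matrices, $|\cdot|$ for the Euclidean or Frobenius norm, and $|\alpha|$ for the sum of the entries of a multi-index. Throughout,
\[
D = 42, \qquad \A = \{ \alpha \in \Z_+^D : |\alpha| \leq 4 \}.
\]
For $f(z) = \sum_{\alpha \in \A} f_\alpha z^\alpha$ we put $\|f\| = \sum_\alpha |f_\alpha|$. The set of such polynomials that are nonnegative on $\R^D$ is $\Pos$. A \emph{dyadic cube} is a subset of $[0,1)^D$ of the form $2^{-j}(a + [0,1)^D)$ with $j \in \Z_+$ and $a \in \Z^D$.

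\section{Mixed-Integer Semidefinite Formulations}

We first fix the model, which is the semidefinite version of that in \cite{CWZ}, and recall three known facts.

\begin{definition}[Formulation]
A spectrahedron of size $s$ is a set $Q$ of points $\omega$ defined by linear equations and a condition $\mathcal{L}(\omega) \succeq 0$, where $\mathcal{L}$ is an affine map into the symmetric $s \times s$ matrices. Given affine maps $w$ and $\chi$ into $\R^q$ and $\R^b$, we call
\[
Q_I = \{ \omega \in Q : w(\omega) \in \Z^q, \ \chi(\omega) \in \{0,1\}^b \}
\]
a mixed-integer set of cost $\Gamma = 2^b (s+q+2)^{q+1}$. Together with an affine map $\pi$, it is a formulation for a set $X$ if $\conv(\pi(Q_I)) = \conv(X)$.
\end{definition}

A system of $s$ linear inequalities is the case of diagonal $\mathcal{L}$. Adding equations does not change the cost. Since $\Gamma \geq 2$, any absolute constant factor is bounded by $\Gamma^C$.

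\begin{proposition}[Gouveia et al.\ \cite{GPT}, Fiorini et al.\ \cite{FMPTW}] \label{PropFact}
Let $Q \neq \emptyset$ be a spectrahedron of size $s$. There are matrices $A(\omega) \succeq 0$, $\omega \in Q$, of order $s+1$ such that every affine function $\lambda$ that is nonnegative on $Q$ satisfies $\lambda(\omega) = \ip{A(\omega)}{B}$ on $Q$ for some $B \succeq 0$.
\end{proposition}

\begin{proof}
Choose $\omega_0 \in Q$ with $\mathcal{L}(\omega_0)$ of maximum rank. Its kernel lies in the kernel of $\mathcal{L}(\omega)$ for all $\omega \in Q$, and hence for all $\omega$ in the affine hull of $Q$. Within this hull, $Q$ is therefore defined by the restriction of $\mathcal{L}$ to the range of $\mathcal{L}(\omega_0)$, and this restriction is strictly feasible. Strong duality gives $B' \succeq 0$ with $\lambda(\omega) = \ip{\mathcal{L}(\omega)}{B'} + \inf_Q \lambda$ on $Q$. Take $A(\omega) = \mathrm{diag}(\mathcal{L}(\omega),1)$ and $B = \mathrm{diag}(B', \inf_Q \lambda)$.
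\end{proof}

\begin{theorem}[Flatness theorem, see Barvinok {\cite[Section VII.8]{Bar}}] \label{ThFlat}
There is a constant $C_1$ with the following property. If $q \geq 1$ and a nonempty compact convex set $Y \subset \R^q$ contains no integer point, then $\max_Y a \cdot v - \min_Y a \cdot v \leq C_1 q^3$ for some $a \in \Z^q \setminus \{0\}$, where $v$ ranges over $Y$.
\end{theorem}

The set $Y$ need not be full-dimensional, because a small neighbourhood of it also contains no integer point.

The third fact concerns the polynomial of Choi and Lam \cite{CL},
\[
M(\tau) = \tau_1^2\tau_2^2 + \tau_1^2\tau_3^2 + \tau_2^2\tau_3^2 + 1 - 4\tau_1\tau_2\tau_3 .
\]
It is nonnegative on $\R^3$, it vanishes at $(1,1,1)$, and it is not a sum of squares. The sums of squares of polynomials of degree at most two form a closed cone, since a bound on $[-1,1]^3$ bounds their positive semidefinite Gram matrices. So there is a constant $c_1>0$ such that
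\begin{equation}
\max_{\tau \in [-1,1]^3} |M(\tau) - \Sigma(\tau)| \geq c_1 \quad \text{for every such sum of squares } \Sigma. \label{Gap}
\end{equation}

\section{On Approximate Factorizations of Nonnegative Quartics}

In this section we show that the values $f(z)$, $f \in \Pos$, cannot be approximated well by inner products $\ip{A(z)}{B_f}$ of small positive semidefinite matrices. To handle integer variables later, we let $z$ range over a set that may be sparse. We call a Borel probability measure $\nu$ on $[0,1)^D$ \emph{spread} if
\[
\nu(J) \leq 2 \side(J)^{41} \quad \text{for every dyadic cube } J.
\]
Its support is taken in $[0,1]^D$.

\subsection{Smoothing by Projection}

The map $z \mapsto A(z)$ may be discontinuous. The next result makes it smooth by integrating over parallel subspaces of codimension three. The proof is the classical energy argument for projections of measures (see Peres and Schlag \cite{PS}), applied to a matrix-valued measure.

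\begin{proposition} \label{PropSmooth}
Let $\nu$ be spread, and let $A$ be a Borel map into the positive semidefinite $r \times r$ matrices with $\tr A(z) \leq r$. There is a matrix $W \in \R^{3 \times D}$ with $|W| \leq C$ such that the images of the measures $\nu$ and $A\,d\nu$ under $z \mapsto Wz$ have densities $g$ and $G$ of class $C^{17}$, with
\[
|\partial^\alpha g(t)| \leq C, \qquad |\partial^\alpha G(t)| \leq Cr \qquad \text{for all } t \in \R^3, \ |\alpha| \leq 17.
\]
\end{proposition}

\begin{proof}
A ball of radius $\rho \leq 1/2$ meets at most $3^D$ dyadic cubes whose side lies in $[\rho,2\rho)$. Hence every ball of radius $\rho>0$ has measure at most $C\rho^{41}$. For $\xi \neq 0$ and every $z$, it follows that
\[
\int e^{-|\xi|^2|z-z'|^2/2}\, d\nu(z') = \int_0^\infty \nu\{ z' : |z-z'| \leq \rho/|\xi| \}\, \rho e^{-\rho^2/2}\, d\rho \leq C|\xi|^{-41}.
\]

Put $\psi(z) = (1, A(z)/r)$, so that $|\psi(z)|^2 \leq 2$. For $\xi \in \R^3$, let $\hat\psi_W(\xi) = \int e^{-\mathrm{i}\xi \cdot Wz} \psi(z)\, d\nu(z)$. Let $W$ have independent standard normal entries. Then $\xi \cdot W(z-z')$ is normal with variance $|\xi|^2|z-z'|^2$, and so
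\[
\mathbb{E}|\hat\psi_W(\xi)|^2 = \iint \ip{\psi(z)}{\psi(z')}\, e^{-|\xi|^2|z-z'|^2/2}\, d\nu(z)\, d\nu(z') \leq C(1+|\xi|)^{-41}.
\]
By the Cauchy--Schwarz inequality,
\[
\mathbb{E}\Big[ |W| + \int_{\R^3} (1+|\xi|)^{17} |\hat\psi_W(\xi)|\, d\xi \Big] \leq C + C\int_{\R^3} (1+|\xi|)^{-7/2} d\xi \leq C.
\]
Fix $W$ for which the quantity in brackets is at most its expectation. The function $\hat\psi_W$ is the Fourier transform of the image of $\psi\, d\nu$. By Fourier inversion, this image has a density whose derivatives up to order 17 are continuous and bounded by $C$. This density is $(g, G/r)$.
\end{proof}

\subsection{Local Square Roots of a Matrix Polynomial}

Next we show that a positive definite matrix polynomial has an approximate quadratic square root near some point. The estimate does not involve the smallest eigenvalue, which is essential for us.

\begin{proposition} \label{PropRoot}
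Let $P(t)$ be a symmetric $r \times r$ matrix polynomial of degree at most 16 in $t \in \R^3$, positive definite on $t^* + [-\sigma,\sigma]^3$. Put $\Lambda = 10^7 r^7/\sigma$. There are a point $t_0 \in t^* + [-\sigma/2,\sigma/2]^3$ and an $r \times r$ matrix polynomial $V(h)$ of degree at most two with the following property. If $B \succeq 0$ and $\gamma = \Lambda\|h\|_1 \leq 1/2$, then
\[
\Big| \, |B^{1/2}V(h)| - \ip{P(t_0+h)}{B}^{1/2} \Big| \leq 2\gamma \ip{P(t_0+h)}{B}^{1/2} + \gamma^3 \big( \tr B \cdot \tr P(t_0) \big)^{1/2}.
\]
\end{proposition}

\begin{proof}
For $i \geq j$, let $\Delta_{ij}(t)$ be the minor of $P(t)$ with rows $1,\ldots,j-1,i$ and columns $1,\ldots,j$. For $i<j$, let $\Delta_{ij}=0$. Write $\Delta_j = \Delta_{jj}$ and $\Delta_0=1$, and let $N_j$ be the vector $(\Delta_{ij})_{i=1}^r$. On the given cube all $\Delta_j$ are positive, and the Cholesky factorization reads
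\begin{equation}
P(t) = \sum_{j=1}^r \frac{N_j(t) N_j(t)^T}{\Delta_{j-1}(t)\Delta_j(t)}. \label{Chol}
\end{equation}

Consider the nonzero polynomials among the $\Delta_{ij}$ and their partial derivatives of all orders. There are at most $r^2(17r)^3$ of them, each of degree at most $16r$. Let $\phi$ be one of them, and fix a coordinate $k \in \{1,2,3\}$. On almost every line parallel to axis $k$, $\phi$ is a nonzero univariate polynomial. On such a line, $|\partial_k \phi/\phi|$ is at most the sum of the reciprocal distances to its complex roots. So $|\partial_k\phi| > \Lambda|\phi|$ can hold only within distance $16r/\Lambda$ of a root, which is a set of length at most $2(16r)^2/\Lambda$.

The fraction of $t^* + [-\sigma/2,\sigma/2]^3$ on which this happens for some $\phi$ and $k$ is thus at most
\[
3r^2(17r)^3 \cdot \frac{2(16r)^2}{\Lambda\sigma} < 1.
\]
Choose $t_0$ outside this set. Induction on $|\alpha|$ gives $|\partial^\alpha \Delta_{ij}(t_0)| \leq \Lambda^{|\alpha|}|\Delta_{ij}(t_0)|$ for all $\alpha$. Therefore
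\begin{equation}
\text{the part of degree $k$ in $h$ of } \Delta_{ij}(t_0+h) \text{ has absolute value at most } \frac{\gamma^k}{k!}|\Delta_{ij}(t_0)|. \label{Taylor}
\end{equation}

Let $\tilde V(h)$ have the columns $N_j(t_0+h)/\sqrt{\Delta_{j-1}(t_0)\Delta_j(t_0)}$, and let $V(h)$ consist of its terms of degree at most two. Suppose $\gamma \leq 1/2$. Then $t_0+h$ lies in the given cube. By (\ref{Taylor}), each ratio $\Delta_j(t_0+h)/\Delta_j(t_0)$ lies in $[1-2\gamma,1+2\gamma]$. Every term of (\ref{Chol}) has a nonnegative inner product with $B$, so a termwise comparison gives
\[
(1-2\gamma)\ip{P(t_0+h)}{B}^{1/2} \leq |B^{1/2}\tilde V(h)| \leq (1+2\gamma)\ip{P(t_0+h)}{B}^{1/2}.
\]
Again by (\ref{Taylor}), $|\tilde V(h) - V(h)| \leq \gamma^3 |\tilde V(0)|$. By (\ref{Chol}), $|\tilde V(0)|^2 = \tr P(t_0)$. The triangle inequality completes the proof.
\end{proof}

\subsection{The Order of an Approximate Factorization}

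We now combine the two results. The last step, which tests a factorization on a rescaled polynomial that is not a sum of squares, follows the idea of Scheiderer \cite{Sch}.

\begin{theorem} \label{ThRank}
There is a constant $\eps_0 \in (0,1)$ such that the following holds for $0<\eps \leq \eps_0$. Let $\nu$ be spread, let $Z \subseteq [0,1)^D$ satisfy $\nu(Z)=1$, and let $A$ be a Borel map from $Z$ to the positive semidefinite $r \times r$ matrices with finitely many values. Suppose that for every $f \in \Pos$ with a zero in the support of $\nu$, there is $B_f \succeq 0$ such that
\begin{equation}
|\ip{A(z)}{B_f} - f(z)| \leq \eps\|f\| \quad \text{for all } z \in Z. \label{Approx}
\end{equation}
Then $r > \eps^{-1/400}$.
\end{theorem}

\begin{proof}
Suppose $r \leq \eps^{-1/400}$. Put $\sigma = \eps^{1/17}$ and $\delta = \sigma^4$. Then $r \leq \sigma^{-1/23}$ and $\eps = \sigma\delta^4$. We take $\eps_0$, and hence $\sigma$, as small as the absolute constants below require.

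\textsc{Step 1: Rescaling.} This step is a variant of the rescaling of Bri\"et et al.\ \cite{BDP}. If $A \equiv 0$, replace $A$ by the number 1 and every $B_f$ by 0. After restricting all matrices to the span of the ranges of the $A(z)$, which does not increase $r$, some convex combination of the $A(z)$ is positive definite. Let $A_*$ be a convex combination of maximum determinant. Replace $A(z)$ by $A_*^{-1/2}A(z)A_*^{-1/2}$ and $B_f$ by $A_*^{1/2}B_fA_*^{1/2}$. This preserves (\ref{Approx}) and makes $A_*=I$.

The derivative of $\log\det$ at $I$ in the direction $A(z)-I$ is nonpositive, so $\tr A(z) \leq r$. Since $I$ is a convex combination of the $A(z)$ and $|f| \leq \|f\|$ on $Z$, we also have $\tr B_f \leq 2\|f\|$.

\textsc{Step 2: Passing to a matrix polynomial.} Take $W$, $g$ and $G$ from Proposition~\ref{PropSmooth}. The densities are continuous, so inequalities between the measures hold pointwise for them. Thus $G(t) \succeq 0$ and $\tr G(t) \leq rg(t)$. Likewise, if (\ref{Approx}) holds for a polynomial of the form $f(z) = F(Wz)$, then
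\begin{equation}
|\ip{G(t)}{B_f} - F(t)g(t)| \leq \eps\|f\|g(t) \quad \text{for all } t \in \R^3. \label{Proj}
\end{equation}

The probability density $g$ is supported in a ball of radius $C$ about the origin and has bounded gradient. Hence there is a point $t^*$ with $|t^*| \leq C$ such that $g \geq c$ on $t^* + [-\sigma,\sigma]^3$. On this cube, $G$ differs from its Taylor polynomial of degree 16 at $t^*$ by at most $Cr\sigma^{17} = Cr\eps$. Adding $2Cr\eps I$ to the Taylor polynomial gives a matrix polynomial $P$ that is positive definite on the cube. There, $P-G$ has operator norm $O(r\eps)$, and $\tr P = O(r + r^2\eps) = O(r)$. Let $t_0$ and $V$ be given by Proposition~\ref{PropRoot}.

\textsc{Step 3: The test polynomial.} Let
\[
f(z) = \delta^4 M\big( (Wz - t_0)/\delta \big).
\]
Then $f \in \Pos$. Also $\|f\| \leq C$, because $M$ has degree four, $\delta \leq 1$, and $W$ and $t_0$ are bounded. Since $g$ is positive at $t_0+\delta(1,1,1)$, this point is the image of a point in the compact support of $\nu$. The polynomial $f$ vanishes at the latter point. So $B = B_f$ exists, and $\tr B \leq C$.

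Let $\tau \in [-1,1]^3$. By (\ref{Proj}), the bound on $P-G$, and $g(t_0+\delta\tau) = g(t_0)+O(\delta)$,
\begin{equation}
\delta^{-4}\ip{P(t_0+\delta\tau)}{B} = g(t_0)M(\tau) + O(\delta + r\sigma). \label{Near}
\end{equation}
In particular, the left side is bounded by a constant. For $h = \delta\tau$ we have $\gamma \leq Cr^7\sigma^3 \leq 1/2$. Dividing the estimate of Proposition~\ref{PropRoot} by $\delta^2 = \sigma^8$ gives
\begin{equation}
\delta^{-2}|B^{1/2}V(\delta\tau)| = \big( \delta^{-4}\ip{P(t_0+\delta\tau)}{B} \big)^{1/2} + O\big( r^7\sigma^3 + r^{43/2}\sigma \big). \label{Near2}
\end{equation}
As $r \leq \sigma^{-1/23}$, the errors in (\ref{Near}) and (\ref{Near2}) are $O(\sigma^{1/23})$. Therefore
\[
\Sigma(\tau) = \frac{|B^{1/2}V(\delta\tau)|^2}{\delta^4 g(t_0)}
\]
differs from $M$ by $O(\sigma^{1/23})$ on $[-1,1]^3$. But $\Sigma$ is a sum of squares of polynomials of degree at most two. For small $\eps_0$ this contradicts (\ref{Gap}).
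\end{proof}

\section{On The Quartic Moment Body}

We now allow integer variables. The quartic moment body is
\[
\K = \conv\{ (z^\alpha)_{\alpha \in \A} : z \in [0,1]^D \}.
\]
Covering constraints will give us only upper and lower estimates of the moments, so we use the following notion.

\begin{definition}[Enclosure]
A mixed-integer set $Q_I$ encloses $\K$ with accuracy $\eps$ if there are affine functions $\mu^-_\alpha, \mu^+_\alpha$, $\alpha \in \A$, with the following properties.
\begin{description}
\item[E1:] For every $\omega \in Q_I$ there is $\bar\mu \in \K$ with $\mu^-(\omega) \leq \bar\mu \leq \mu^+(\omega)$.
\item[E2:] For every $z \in [0,1]^D$ there is $\omega \in \conv(Q_I)$ with $|\mu^\pm_\alpha(\omega) - z^\alpha| \leq \eps$ for all $\alpha$ and both signs.
\end{description}
\end{definition}

\begin{proposition} \label{PropRep}
Let $Q_I$ enclose $\K$ with accuracy $\eps \in (0,1]$. There are affine functions $\lambda_f$, $f \in \Pos$, that are nonnegative on $Q_I$, and a Borel map $z \mapsto \omega_z$ from $[0,1)^D$ to $Q_I$ with finitely many values, such that $|\lambda_f(\omega_z) - f(z)| \leq C\sqrt\eps\,\|f\|$ for all $f$ and $z$.
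\end{proposition}

\begin{proof}
Define $\lambda_f = \sum_{f_\alpha>0} f_\alpha\mu^+_\alpha + \sum_{f_\alpha<0} f_\alpha\mu^-_\alpha$. For $\omega \in Q_I$, the vector $\bar\mu$ of E1 is the moment vector of a random point $\zeta \in [0,1]^D$. Hence $\lambda_f(\omega) \geq \mathbb{E}f(\zeta) \geq 0$.

Fix $z$, and let $f_z(\zeta) = |\zeta - z|^2$. The affine function $\lambda_{f_z} + \sum_\alpha(\mu^+_\alpha - \mu^-_\alpha)$ is at most $C\eps$ at the point given by E2. So it is at most $C\eps$ at some $\omega \in Q_I$. Each summand is nonnegative at $\omega$, and hence at most $C\eps$. The random point $\zeta$ belonging to $\omega$ therefore has $\mathbb{E}|\zeta-z|^2 \leq C\eps$, and
\[
|\mu^\pm_\alpha(\omega) - z^\alpha| \leq \mu^+_\alpha(\omega) - \mu^-_\alpha(\omega) + \mathbb{E}|\zeta^\alpha - z^\alpha| \leq C\sqrt\eps.
\]
Divide $[0,1)^D$ into finitely many cubes of side at most $\sqrt\eps$, and use one such $\omega$ on each cube.
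\end{proof}

\begin{theorem} \label{ThMoment}
There is an absolute constant $c>0$ such that every mixed-integer set that encloses $\K$ with accuracy $\eps>0$ has cost $\Gamma \geq \eps^{-c}$.
\end{theorem}

\begin{proof}
We may assume $\eps \leq 1$. Take $\lambda_f$ and $\omega_z$ from Proposition~\ref{PropRep}, and let $\eps_1 = C\sqrt\eps$ be the error there. The binary vector $\chi(\omega_z)$ is constant on a Borel set $Z_0$ of volume at least $2^{-b}$. We add to $Q$ the equations that fix $\chi$ at this value.

Put $R = s+q+2$, and let $\theta$ be a power of $1/2$ with $R^{-C_2}/2 < \theta \leq R^{-C_2}$. We choose the absolute constant $C_2$ so large that
\begin{equation}
2(2C_1q^3+1)\theta < 1, \qquad 6\theta \leq \eps_0, \qquad s+1 \leq (6\theta)^{-1/400}. \label{Theta}
\end{equation}

\textsc{Step 1: Choosing a subspace and a scale.} A \emph{flat} is an affine subspace of $\R^q$ spanned by integer points. For a flat $E$ and a dyadic cube $J$, let
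\[
Z(E,J) = \{ z \in Z_0 \cap J : w(\omega_z) \in E \}, \qquad \Phi(E,J) = \frac{\vol Z(E,J)}{\side(J)^{41}}\, \theta^{2\dim E}.
\]
We have $\Phi(\R^q,[0,1)^D) \geq 2^{-b}\theta^{2q}$. Since $D=42$, we also have $\Phi(E,J) \leq \side(J)$. Thus only finitely many cubes can compete for the maximum of $\Phi$. For each of them $\Phi$ takes finitely many values, because $\omega_z$ does. Fix a maximizer $(E,J)$, and put $\rho = \side(J)$ and $v = \vol Z(E,J)$. Then
\begin{equation}
\rho \geq 2^{-b}\theta^{2q}. \label{Rho}
\end{equation}

Divide $J$ into $\theta^{-42}$ dyadic cubes of side $\theta\rho$. Call such a cube $J'$ \emph{heavy} if $\vol Z(E,J') \geq \theta^{42}v/2$. The part $Z_1$ of $Z(E,J)$ that lies in heavy cubes has volume at least $v/2$. Let $T(z) = (z-z_J)/\rho$ be the map that takes $J$ onto $[0,1)^D$, and let $\nu$ be the uniform probability measure on $T(Z_1)$. By maximality, every dyadic cube $J'' \subseteq J$ satisfies $\vol Z(E,J'') \leq v(\side(J'')/\rho)^{41}$. So $\nu$ is spread.

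\textsc{Step 2: Rounding with a heavy cube.} Let $J'$ be heavy, and let $Y = \conv\{w(\omega_z) : z \in Z(E,J')\}$. We claim that
\begin{equation}
\tfrac12(e+Y) \text{ contains an integer point, for every } e \in E. \label{Round}
\end{equation}
This is clear if $\dim E=0$. Otherwise, suppose it fails for some $e$. Identify $E$ affinely with $\R^{\dim E}$ so that $E \cap \Z^q$ becomes $\Z^{\dim E}$. By Theorem~\ref{ThFlat}, the integer points of $Y$ lie in at most $2C_1q^3+1$ flats of dimension $\dim E-1$. One of them, say $E'$, receives at least the average share of the volume of $Z(E,J')$. Hence
\[
\Phi(E',J') \geq \frac{\theta^{42}v}{2(2C_1q^3+1)} \cdot \frac{\theta^{2\dim E-2}}{(\theta\rho)^{41}} = \frac{\Phi(E,J)}{2(2C_1q^3+1)\theta} > \Phi(E,J).
\]
This contradiction proves (\ref{Round}).

\textsc{Step 3: Dropping integrality.} Let $Q' = \{\omega \in Q : w(\omega) \in E\}$. This is a spectrahedron of size $s$ that contains $\omega_z$ for all $z \in Z_1$. Let $\tilde f \in \Pos$ have $\|\tilde f\|=1$ and a zero in the support of $\nu$. Put $f = \tilde f \circ T$. Then $\|f\| \leq 16\rho^{-4}$, so
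\[
|\lambda_f(\omega_z) - f(z)| \leq \eps_2, \qquad \text{where } \eps_2 = 16\eps_1\rho^{-4}.
\]
The zero of $\tilde f$ lies in the closure of $T(J')$ for some heavy cube $J'$. The cube $T(J')$ has side $\theta$, so $f \leq 4\theta$ on $J'$.

Now take any $\omega \in Q'$, and apply (\ref{Round}) with $e = w(\omega)$. We get a convex combination $\omega'$ of the points $\omega_z$, $z \in Z(E,J')$, such that $(\omega+\omega')/2 \in Q_I$. The function $\lambda_f$ is nonnegative at this midpoint. Therefore
\[
\lambda_f(\omega) \geq -\lambda_f(\omega') \geq -4\theta - \eps_2.
\]
Thus $\lambda_f + 4\theta + \eps_2$ is nonnegative on all of $Q'$. By Proposition~\ref{PropFact}, there are positive semidefinite matrices of order $s+1$, with $A$ independent of $\tilde f$, such that
\[
|\ip{A(\omega_z)}{B_{\tilde f}} - \tilde f(T(z))| \leq 4\theta + 2\eps_2 \quad \text{for all } z \in Z_1.
\]

If $\eps_2 \leq \theta$, then Theorem~\ref{ThRank} applies with error $6\theta$ and contradicts (\ref{Theta}). So $\eps_2 > \theta$, and (\ref{Rho}) gives
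\[
C\sqrt\eps = \eps_1 > \theta\rho^4/16 \geq 2^{-4b-4}\theta^{8q+1} \geq \Gamma^{-C}.
\]
The theorem follows.
\end{proof}

\begin{corollary} \label{CorMoment}
There is an absolute constant $c>0$ with the following property. If $\pi$ is affine and the Hausdorff distance between $\conv(\pi(Q_I))$ and $\K$ is less than $\eps$, then $\Gamma \geq \eps^{-c}$. In particular, if an affine image of a spectrahedron of size $s$ is this close to $\K$, then $s+2 \geq \eps^{-c}$.
\end{corollary}

\begin{proof}
The functions $\mu_\alpha^\pm = \pi_\alpha \pm \eps$ give an enclosure with accuracy $2\eps$.
\end{proof}

The convex hull of the moment vectors of a grid gives an approximation of size $\eps^{-O(1)}$. So Corollary~\ref{CorMoment} is sharp up to the constant in the exponent.

\section{On The Mixed-Integer Bilinear Covering Set $S$}

We now construct a set $S$ all of whose formulations enclose $\K$. We denote by $S^R$ the relaxation of $S$ in which $x$ may be fractional.

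\subsection{The Construction}

Fix integers $u \geq 1$ and $k \geq 4$. Put $\beta = u+1$ and $\eta = \beta^{-k} \leq 1/16$. The vector $y$ consists of the \emph{primary} variables
\[
z_{i,l} \quad (1 \leq i \leq D, \ 0 \leq l \leq k), \qquad v_{a,l} \quad (a \in \A, \ 0 \leq l \leq 5k),
\]
and of two partners $t', t''$ for each primary variable $t$. For $a \neq 0$, let $i(a)$ be the first index with $a_{i(a)}>0$, and let $\hat a$ be obtained from $a$ by lowering that entry by one. The constraints are
\begin{align}
& t+t' \geq 1, \qquad t+t'' \geq 1, && t \text{ primary}, \label{R1} \\
& z_{i,l-1} + u z'_{i,l} + z''_{i,l} \geq \beta, && 1 \leq i \leq D, \ 1 \leq l \leq k, \label{R2} \\
& v_{a,l-1} + u v'_{a,l} + v''_{a,l} \geq \beta, && a \in \A, \ 1 \leq l \leq 5k, \label{R3} \\
& v_{0,0} \geq 1, \qquad v_{a,0} + z_{i(a),k} + v'_{\hat a,0} \geq 1, && a \in \A \setminus \{0\}, \label{R4} \\
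& \sum_{l=0}^{5k} x^+_{a,l}v_{a,l} \geq 1, \qquad \sum_{l=0}^{5k} x^-_{a,l}v_{a,l} + v'_{a,0} + v''_{a,0} \geq 1, && a \in \A. \label{R5}
\end{align}
The integer variables $x^\pm_{a,l}$ have upper bound $u$. Every other coefficient on a left side is written as 1 or $u$. It stands for a separate integer variable with that upper bound, which we call \emph{pinned}. All remaining bounds $u_{ij}$ are zero.

This defines a set of the form $S$. Its demands lie in $\{1,u+1\}$ and its bounds in $\{0,1,u\}$. It has $n = 3(D(k+1) + |\A|(5k+1))$ continuous variables and $m = n - D + 2|\A| \geq n$ constraints. Both $m$ and the number of products are at most $C_3k$, for an absolute constant $C_3 \geq 7$.

\subsection{A Face That Encloses the Moments}

Let $H$ be the affine subspace on which the pinned variables equal their bounds and (\ref{R1})--(\ref{R4}), with the displayed coefficients, hold with equality. Let $S^0$ be the set of points of $S$ with $y \in \eta^7\Z^n$.

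\begin{proposition} \label{PropFace}
\begin{enumerate}[(i)]
\item If a convex combination of points of $S^R$ with positive weights lies in $H$, then all these points lie in $H$.
\item There are affine functions $\mu^\pm_\alpha$ of $(x,y)$ with the following two properties. At every point of $S^R \cap H$, the vector $z = (z_{i,0})_{i=1}^D$ lies in $[0,1]^D$ and $\mu^-_\alpha \leq z^\alpha \leq \mu^+_\alpha$ for all $\alpha \in \A$. For every $z \in [0,1]^D$, some point of $S^0 \cap H$ satisfies $|\mu^\pm_\alpha - z^\alpha| \leq C\eta$ for all $\alpha \in \A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The upper bounds hold on $S^R$, so the pinned variables equal their bounds at each of the points. These points then satisfy (\ref{R1})--(\ref{R4}) as linear inequalities. Since the combination satisfies them with equality, so does each point.

(ii) On $H$, (\ref{R1}) says $t' = t'' = 1-t$. So $y \geq 0$ means that all primary variables lie in $[0,1]$. The equations (\ref{R2})--(\ref{R4}) then become
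\begin{equation}
z_{i,l} = \beta^{-l}z_i, \qquad v_{a,l} = \beta^{-l}(1 - \eta\, a \cdot z). \label{Solve}
\end{equation}
These values lie in $[0,1]$ exactly when $z \in [0,1]^D$. Put
\[
\xi^\pm_a = \sum_{l=0}^{5k}\beta^{-l}x^\pm_{a,l}, \qquad \varphi_a(z) = \frac{1}{1-\eta\, a \cdot z} \in [1, 4/3].
\]
The constraints (\ref{R5}) are now equivalent to
\begin{equation}
2 - \xi^-_a \leq \varphi_a(z) \leq \xi^+_a. \label{Bracket}
\end{equation}
For integer $x$, each $\xi^\pm_a$ ranges over all multiples of $\eta^5$ in $[0,\beta)$. So for any $z \in [0,1]^D$ we can satisfy (\ref{Bracket}) with slacks at most $\eta^5$.

Expanding the geometric series gives, for $z \in [0,1]^D$,
\[
\varphi_a(z) = \sum_{\alpha \in \A} \frac{|\alpha|!}{\alpha!}\, a^\alpha\, \eta^{|\alpha|}z^\alpha + O(\eta^5).
\]
The square matrix $(a^\alpha)_{a,\alpha \in \A}$ is invertible. Indeed, the polynomials $a \mapsto \prod_i \binom{a_i}{\alpha_i}$ have degree at most four, and their values on $\A$, ordered by degree, form a triangular matrix with unit diagonal. Hence there are absolute constants $\gamma_{\alpha a}$ and $C_4$ such that
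\[
\Big| z^\alpha - \eta^{-|\alpha|}\sum_{a \in \A}\gamma_{\alpha a}\varphi_a(z) \Big| \leq C_4\eta .
\]
Define
\begin{align*}
\mu^+_\alpha &= \eta^{-|\alpha|}\Big( \sum_{a:\gamma_{\alpha a}>0}\gamma_{\alpha a}\xi^+_a + \sum_{a:\gamma_{\alpha a}<0}\gamma_{\alpha a}(2-\xi^-_a) \Big) + C_4\eta, \\
\mu^-_\alpha &= \eta^{-|\alpha|}\Big( \sum_{a:\gamma_{\alpha a}>0}\gamma_{\alpha a}(2-\xi^-_a) + \sum_{a:\gamma_{\alpha a}<0}\gamma_{\alpha a}\xi^+_a \Big) - C_4\eta.
\end{align*}
The first property follows from (\ref{Bracket}). For the second, round $z$ down to $\eta\Z^D$. This changes each $z^\alpha$ by at most $4\eta$, and (\ref{Solve}) then gives $y \in \eta^7\Z^n$. Choose integer $x$ with slacks at most $\eta^5$ in (\ref{Bracket}). Since $|\alpha| \leq 4$, these slacks contribute $O(\eta)$ to $\mu^\pm_\alpha$.
\end{proof}

\subsection{The Lower Bound}

We can now prove (\ref{Main}).

\begin{theorem} \label{ThMain}
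There are absolute constants $c>0$ and $p_0$ such that for all integers $u \geq 1$ and $p \geq p_0$ there is an explicit set $S$ with the following properties. It has at most $p$ constraints, at most $p$ continuous variables and at most $p$ products. Its bounds lie in $\{0,1,u\}$ and its demands in $\{1,u+1\}$. Every formulation for $S$ satisfies
\[
2^b(s+q+2)^{q+1} \geq (u+1)^{cp}.
\]
The same bound holds under the weaker requirement $S \subseteq \conv(\pi(Q_I)) \subseteq \conv(S^R)$. It also holds for formulations of the set with integer $y$, after the demands are multiplied by a suitable power of $u+1$ not exceeding $(u+1)^p$.
\end{theorem}

\begin{proof}
Let $p_0 = 4C_3$ and $k = \lfloor p/C_3 \rfloor$, and take the set constructed above. We assume only
\[
S^0 \subseteq \conv(\pi(Q_I)) \subseteq \conv(S^R).
\]
This covers all three claims, because multiplying $y$ and $d$ by $\beta^{7k}$ turns $S^0$ into the set with integer $y$.

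Add the equations $\pi(\omega) \in H$, and call the resulting mixed-integer set $Q'_I$. We check that it encloses $\K$ through the functions $\mu^\pm_\alpha \circ \pi$.

Let $\omega \in Q'_I$. By Proposition~\ref{PropFace}(i), $\pi(\omega)$ is a convex combination of points of $S^R \cap H$. Averaging the inequalities in part (ii) gives E1.

Next, a point of $S^0 \cap H$ is a convex combination, with positive weights, of points $\pi(\omega_j)$ with $\omega_j \in Q_I$. Each $\pi(\omega_j)$ is in turn a convex combination of points of $S^R$. By part (i), all $\pi(\omega_j)$ lie in $H$, so $\omega_j \in Q'_I$. Part (ii) now gives E2 with accuracy $C\eta$.

By Theorem~\ref{ThMoment}, $(u+1)^k = 1/\eta \leq \Gamma^C$. Since $k \geq p/(2C_3)$, the proof is complete.
\end{proof}

\begin{corollary}
Let $S$ and $c$ be as in Theorem~\ref{ThMain}, and put $\ell = p\log_2(u+1)$. Every formulation for $S$ satisfies the following.
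\begin{enumerate}[(i)]
\item If it has no integer variables, then $s+2 \geq (u+1)^{cp}$.
\item If $b=0$ and $q \leq p$, as when only the original variables $x$ are integer, then $s+p+2 \geq (u+1)^{c/2}$.
\item If $q=0$ and $s+2 \leq 2^{c\ell/2}$, then $b \geq c\ell/2$.
\item If $s \leq \ell^{O(1)}$, then $b+q = \Omega(\ell/\log\ell)$ as $\ell \to \infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each statement follows from $b + (q+1)\log_2(s+q+2) \geq c\ell$.
\end{proof}

By Appendix~\ref{App}, (i) is sharp up to the constant in the exponent, (iii) up to a constant factor, and (iv) up to a factor $O(\log\ell)$.

\section{The Trim-Loss Problem}

In $S^T$ all patterns obey the same knapsack constraint, and there are no individual bounds $u_{ij}$. We recover such bounds on a face, by the standard device of aggregating equations in a large base.

\begin{theorem} \label{ThTrim}
There are absolute constants $c>0$, $n_0$ and $L_0$ with the following property. For every integer $L \geq L_0$ there is an explicit trim-loss instance with roll length $L$, $n_0$ patterns and $n_0$ finals of distinct lengths, whose lengths and demands are positive integers at most $L$, such that every formulation for $S^T$ satisfies
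\[
2^b(s+q+2)^{q+1} \geq L^c.
\]
The same statement holds for the model with integer $y$.
\end{theorem}

\begin{proof}
Take the set $S$ of the previous section with $k=4$. Then $m \geq n$ are constants, and we choose $u$ below. Put $n_0 = 2m+n$, $K = mu+1$ and $\kappa_0 = 2K^{m+1}$. The finals are the $m$ original ones $j$, a filler $\bar j$ for each $j$, and a selector $i^*$ for each $i \leq n$. The original finals keep their demands, and the others have demand 1. We give them the weights
\[
\kappa_j = \kappa_{\bar j} = K^m + K^{j-1}, \qquad \kappa_{i^*} = \kappa_0 - \sum_{j=1}^m \kappa_j u_{ij}.
\]
Every weight is at most $\kappa_0$, and $\kappa_{i^*} > \kappa_0/2$.

Choose the largest $u$ with $(n_0+1)\kappa_0(\kappa_0+1) \leq L$. For large $L_0$ it exists, and by maximality $u+1 \geq L^c$. Number the finals $h = 1,\ldots,n_0$, and set
\[
l_h = T\kappa_h + h, \qquad T = \lfloor L/(\kappa_0+1) \rfloor + 1.
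\]
The lengths are distinct because $T>n_0$. A pattern of weight at most $\kappa_0$ has length at most $(T+n_0)\kappa_0 \leq L$. A heavier pattern has length at least $T(\kappa_0+1) > L$. So the feasible patterns are exactly those of weight at most $\kappa_0$.

Consider the following equations. For $i \leq n$, pattern $i$ has weight $\kappa_0$ and $x_{i,i^*}=1$. For $i>n$, pattern $i$ contains no original final. Each equation is the equality case of a linear inequality valid for $S^T$.

Suppose they hold, and let $i \leq n$. Pattern $i$ has no room for a second selector. So the numbers $t_j = x_{ij} + x_{i\bar j}$ satisfy
\[
K^m\sum_j t_j + \sum_j t_jK^{j-1} = K^m\sum_j u_{ij} + \sum_j u_{ij}K^{j-1}.
\]
The last sum is less than $K^m$, so $\sum_j t_j \leq \sum_j u_{ij} < K$. Comparing digits in base $K$ gives $t_j = u_{ij}$. Hence the variables $(x_{ij},y_i)$ with $i \leq n$ and $j \leq m$ form a point of $S$.

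Conversely, every point of $S$ arises in this way. Complete the first $n$ patterns with their fillers and selectors. Then use $m+n$ of the remaining $2m$ patterns once each, to cut one copy of every filler and selector.

Therefore, adding the equations to a formulation for $S^T$ and projecting gives a formulation for $S$ of the same cost. The proof of Theorem~\ref{ThMain} shows that $\Gamma \geq (u+1)^c$, and the bound follows. For integer $y$, multiply the original demands by $\beta^{28}$. They remain at most $\beta^{29} \leq \kappa_0 \leq L$.
\end{proof}

These instances have encoding length $O(\log L)$. Thus every linear or semidefinite formulation of $\conv(S^T)$ has size exponential in the input length, and every mixed-integer formulation of polynomial size has $\Omega(\log L/\log\log L)$ integer variables.

\section{Concluding Remarks and Future Work}

One bilinear covering constraint has a convex hull formulation of size logarithmic in the bounds. For a sufficiently large fixed number of constraints, a power of the bounds can be necessary, even with semidefinite constraints and a fixed number of integer variables. We do not know the smallest number of constraints at which this happens. In particular, our results leave the case $m=2$ open.

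A factor $\log\ell$ remains between our lower bound on the number of general integer variables and binary expansion. It would disappear if $(s+q+2)^{q+1}$ could be replaced by $2^q(s+2)$ in (\ref{Main}).

Finally, we use 42 variables only to obtain 17 derivatives in Proposition~\ref{PropSmooth}. It would be interesting to know whether Corollary~\ref{CorMoment} already holds for quartics in three variables.

\appendix

\section{Upper Bounds} \label{App}

The following formulations are direct consequences of known constructions. We include them for comparison.

\begin{proposition}
Let $S \neq \emptyset$ have $p$ products and bounds at most $u$.
\begin{enumerate}[(i)]
\item $S$ has a linear formulation of size at most $(m+n+1)(u+1)^p$ without integer variables.
\item $S$ has a linear formulation with $b = p\lceil\log_2(u+1)\rceil$ binary variables, $q=0$, and size $O(b+m+n)$.
\item If $m=1$ and the bounds $u_i$ are positive, then $S$ has a linear formulation of size $O(\sum_i \log(u_i+1))$ without integer variables.
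\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fixing $x$ splits $S$ into at most $(u+1)^p$ nonempty polyhedra. Each is given by $m+n$ inequalities, and all have the recession cone $\{0\} \times \R^n_+$. The disjunctive formulation of Balas \cite{Balas} describes their convex hull with one more inequality for each polyhedron.

(ii) Let $d^* = \max_j d_j$. Since $x$ is integer, replacing each $y_i$ by $\min(y_i,d^*)$ preserves feasibility. So $S$ is the sum of its part with $y \leq d^*$ and the cone $\{0\} \times \R_+^n$. On that part, expand $x$ in binary and model each product of a bit and a bounded variable by the four McCormick inequalities, as in \cite{GACD}.

(iii) Let $d$ be the demand. By Rahman and Mahajan \cite[Section 4.2]{RM}, $\conv(S)$ consists of the points with $x \leq u$ that dominate a convex combination of the points $(ke_i,(d/k)e_i)$, $1 \leq k \leq u_i$, $1 \leq i \leq n$. It is therefore described by
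\[
\tilde x \leq x \leq u, \qquad \tilde y \leq y, \qquad \sum_i \lambda_i = 1, \qquad (\tilde x_i,\tilde y_i,\lambda_i) \in \mathrm{cone}\{(k^2,d,k) : k=1,\ldots,u_i\} \ \ \forall i.
\]
The last set is a cone over the polygon $\conv\{(k,k^2) : k=1,\ldots,u_i\}$. Bogomolov et al.\ \cite{BFMP} give a linear formulation of this polygon of size $O(\log(u_i+1))$.
\end{proof}

\end{document}
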